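\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\resultlabel}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{P^{\mathrm R}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\title{\bfseries Hidden Parity and the Thermodynamic Price of a Signal\\[4pt]
\large The Exact Cost of Forgetful Hidden Markov Laws, Equilibrium Realizations,\\ and the Price of Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How much entropy must a finite Markov machine produce to generate a given stationary signal exactly, if its hidden variables are allowed to be odd under time reversal? The relative entropy rate $d(P)$ between the signal and its reversal is a classical lower bound. We prove that it is the exact infimum for every law with a finite-cost realization that is \emph{forgetful} in the sense of Kaijser. For this it suffices that the hidden states of one symbol be connected among themselves. Under the same hypothesis we find the exact cost under every sufficiently large cap $\Lambda$ on the escape rates. For arbitrary finite irreducible hidden Markov models we prove a converse to the Onsager--Casimir principle: the signal is time-symmetric if and only if some finite irreducible machine generates it at equilibrium. The dissipation floors known for time-symmetric signals therefore depend on the assumption that all hidden variables are even. For a two-symbol signal that has a forgetful finite-cost realization and is not time-symmetric, the infimum is never attained. Machines of every size pay at least $d(P)+c/\Lambda$, and the order $1/\Lambda$ is sharp when that realization allows all transitions between different symbols. The forgetting hypothesis cannot be dropped: we construct five-symbol laws with arbitrarily small $d(P)$ whose cost is at least $3/10$, whatever the hidden parities.
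\end{abstract}

\section{The question: what does a dissipation floor measure?}

The best bound on dissipation that a signal can support is the least entropy production among the machines that generate it \citep{Ehrich,SkinnerDunkel,Nitzan}. Aznagulov \citep{Aznagulov} studied this infimum, $V_\infty(P)$, with the whole stationary path law $P$ prescribed and no limit on states or rates. He showed that it can be positive even if $P$ is invariant under time reversal. For his renewal law $P_{1/20}$ he reports $0.1025\le V_\infty\le2.7362$.

The machines in that problem have only even variables. An observer can know that the \emph{measured} quantity is even, but may have no such knowledge of the hidden ones, which could include a magnetic moment or a direction of motion. The distinction matters already for the family $P_q$ of \citep{Aznagulov}. It is generated by a three-state ring with clockwise rate $1$ and counterclockwise rate $q$, observed through the indicator of one site. If all three states are even, the ring produces entropy at rate $(1-q)\log(1/q)$. If time reversal exchanges the two other sites, each clockwise jump is the reverse of a clockwise jump, and the same ring is at equilibrium.

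This could be an accident of a symmetric example. We show that it is an instance of a general law, and that the realization problem becomes exactly solvable, under a mild forgetting condition, once the hidden parities are left free. The least cost $W_\infty(P)$ is then the observed irreversibility rate $d(P)$. The inequality $\sigma\ge d(P)$ is one of the starting points of thermodynamic inference \citep{Kawai,GomezMarin,Roldan}. Our result says that, on these laws, no bound that is valid for all hidden parities can improve on it.

The results answer the following questions. ``Forgetful'' refers to the existence of a finite-cost realization with the property defined in \S\ref{sec:def}.

\begin{center}
\begin{tabular}{@{}p{0.43\textwidth}p{0.51\textwidth}@{}}
\toprule
\textbf{Question} & \textbf{Answer, with odd hidden variables allowed}\\
\midrule
What is the least cost of a signal? &
Exactly $d(P)$ for forgetful laws (Theorem A).\\[4pt]
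What if escape rates may not exceed $\Lambda$? &
For forgetful laws and large $\Lambda$, exactly the irreversibility rate of a discrete-time skeleton determined by $P$ (Theorem A).\\[4pt]
Which finite hidden Markov signals can be generated at equilibrium? &
Exactly the time-symmetric ones, with no forgetting hypothesis (Theorem B).\\[4pt]
Is a positive least cost attained? &
Not for forgetful two-symbol laws: the excess is at least $c/\Lambda$ at any size (Theorem C).\\[4pt]
Does $W_\infty=d$ hold without forgetting? &
No; the ratio can be arbitrarily large (Theorem D).\\
\bottomrule
\end{tabular}
\end{center}

These statements concern a larger class of machines than that of \citep{Aznagulov}. They do not determine the even cost $V_\infty$, and they do not contradict its floor.

\section{Definitions and a guide to the proofs}\label{sec:def}

A \emph{hidden Markov law} $P$ is the stationary law of $Y_t=h(X_t)$, where $X$ is a finite irreducible continuous-time Markov chain and $h$ maps states to a finite alphabet. We write $Q$ for the generator, $\pi$ for its stationary law, $n$ for the number of states, $\lambda_i=-Q_{ii}$, and $\bar\lambda(Q)=\max_i\lambda_i$. The law of $(Y_{-t})$ is $\PR$. Put
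\[
D_T=\KL\big(P_{[0,T]}\,\|\,\PR_{[0,T]}\big),\qquad d(P)=\limsup_{T\to\infty}D_T/T .
\]
Note that $D_T$ is nondecreasing in $T$.

\paragraph{Machines with parity.} A \emph{machine} is a triple $(Q,h,\theta)$ with $Q$ finite and irreducible and $\theta$ an involution of the states such that $h(\theta i)=h(i)$ and $\lambda_{\theta i}=\lambda_i$. The first condition makes the signal even. The second says that waiting in a state produces no entropy. With $k_B=1$, the entropy production rate is the usual one for odd variables \citep{SpinneyFord,LeeKwonPark}:
\begin{equation}
\sigma(Q,\theta)=\sum_{i\ne j}\pi_iQ_{ij}\log\frac{Q_{ij}}{Q_{\theta j,\theta i}}\in[0,\infty].
\end{equation}
A \emph{realization} of $P$ is a machine whose stationary observed law is $P$. Let $W_\infty(P)$ be the infimum of $\sigma$ over all realizations, and $W^\Lambda(P)$ the infimum over those with $\bar\lambda\le\Lambda$. Neither restricts the number of states. Requiring $\theta=\mathrm{id}$ gives $V_\infty(P)\ge W_\infty(P)$.

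The \emph{mirror} process $(\theta X_{-t})$ has observed law $\PR$, stationary law $\pi^*_i=\pi_{\theta i}$ and generator
\[
Q^*_{ij}=\pi_{\theta j}Q_{\theta j,\theta i}/\pi_{\theta i}.
\]
It has the same escape rates as $Q$. If $\sigma<\infty$, it also has the same edges. The log-likelihood ratio of a hidden path is then $\log(\pi/\pi^*)(X_0)$ plus the sum of $\log(Q_{ij}/Q^*_{ij})$ over its jumps. Hence the relative entropy of the two hidden path laws on $[0,T]$ is
\begin{equation}\label{eq:path}
\KL(\pi\|\pi^*)+T\sigma .
\end{equation}
Data processing gives the classical bound
\begin{equation}\label{eq:kl}
\sigma(Q,\theta)\ge d(P).
\end{equation}
Moreover $\sigma=0$ exactly when $Q^*=Q$, that is, when $\pi_{\theta i}=\pi_i$ and $\pi_iQ_{ij}=\pi_{\theta j}Q_{\theta j,\theta i}$. This is detailed balance with odd variables, also called dynamic reversibility \citep{Kelly}. We call it \emph{equilibrium}.

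\paragraph{The skeleton.} For $\Lambda\ge\bar\lambda(Q)$, the chain $X$ is the discrete chain $K=I+Q/\Lambda$ run by an independent Poisson clock of rate $\Lambda$. Let $P^\Lambda$ be the stationary symbol law of $K$. It depends only on $P$ and $\Lambda$. Indeed, if $\Pi_a$ is the diagonal projection onto $h^{-1}(a)$, then $\pi\Pi_{a_0}e^{t_1Q}\Pi_{a_1}\cdots e^{t_LQ}\Pi_{a_L}\one$ is determined by $P$. Applying $\prod_l(1+\Lambda^{-1}\partial_{t_l})$ at $t=0$ gives $P^\Lambda(a_0\cdots a_L)$.

Write $\bar w$ for the reversal of a word $w$, and put
\[
D^\Lambda_L=\sum_{|w|=L+1}P^\Lambda(w)\log\frac{P^\Lambda(w)}{P^\Lambda(\bar w)},\qquad d(P^\Lambda)=\limsup_{L\to\infty}D_L^\Lambda/L .
\]
The matrices $K$ and $K^*=I+Q^*/\Lambda$ have equal diagonals, so their relative entropy per step is $\sigma/\Lambda$. Data processing now gives
\begin{equation}\label{eq:klcap}
\sigma(Q,\theta)\ge\Lambda\,d(P^\Lambda)\qquad\text{whenever }\bar\lambda(Q)\le\Lambda .
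\end{equation}

\paragraph{Forgetting.} An observed \emph{segment} $y$ consists of symbols $a_0,\dots,a_k$, consecutive ones distinct, and holding times $t_0,\dots,t_k>0$. With $Q_{ab}$ the block of $Q$ from symbol $a$ to symbol $b$, set
\[
A_y=e^{t_0Q_{a_0a_0}}Q_{a_0a_1}e^{t_1Q_{a_1a_1}}\cdots Q_{a_{k-1}a_k}e^{t_kQ_{a_ka_k}},
\]
and define $A^*_y$ from $Q^*$. The continuous densities of $P$ and $\PR$ at $y$ are $\pi A_y\one$ and $\pi^*A_y^*\one$. The support of $A_y$ depends only on the symbols, and at finite cost it is also the support of $A_y^*$.

A nonnegative matrix is \emph{subrectangular} if its support is a nonempty product set. A realization is \emph{forgetful} if some $A_y$ is subrectangular. This is Kaijser's condition from filtering theory \citep{Kaijser}. It holds in each of the following cases:
\begin{itemize}[nosep]
\item the states of some symbol communicate without leaving that symbol;
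\item in particular, some symbol has a single state, or all rates are positive;
\item some visible transition $a\to b$ is carried by exactly one hidden edge.
\end{itemize}

\medskip
The main results are lettered A--D. Their proofs use five numbered lemmas, which are proved in \S\ref{sec:tech} independently of the theorems.

\section{The exact price of a forgetful signal}

The machine we build draws its next block of output in advance and then reads it out. Time reversal reverses the direction of reading. The hidden path that produced the block is never enacted, so only the block and its two endpoints contribute to the cost.

Fix $L\ge2$ and a finite set of \emph{hubs}, with a symbol map $h$ and a symbol-preserving involution $\theta$. A \emph{route} is a triple $e=(s,w,s')$, where $s,s'$ are hubs and $w=w_0\cdots w_L$ is a word with $w_0=h(s)$ and $w_L=h(s')$. Its mirror is $\theta e=(\theta s',\bar w,\theta s)$. A \emph{route table} is a probability distribution $G(e)=G_w(s,s')$ on routes such that
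\begin{itemize}[nosep]
\item the support of $G$ is $\theta$-invariant;
\item the matrix $\sum_wG_w$ is irreducible, and its row sums and column sums form the same vector $\nu$.
\end{itemize}
The \emph{output from a hub} is the symbol sequence obtained by following successive routes, each chosen with probability $p(e)=G(e)/\nu_s$. Consecutive words overlap in their common hub symbol.

\resultlabel{Lemma A.0}{from route tables to machines}
Let $(Q,h)$ generate $P$ and let $\Lambda>\bar\lambda(Q)$. Suppose that the output of a route table $G$ from some hub has the same law as the symbol sequence of $K=I+Q/\Lambda$ from some state. Then $P$ has a realization with all escape rates equal to $\Lambda$ and
\[
\sigma\le\frac\Lambda L\,\KL(G\,\|\,G\circ\theta).
\]

\begin{proof}
The states are the hubs and the pairs $(e,k)$ with $G(e)>0$ and $1\le k\le L-1$. For $e=(s,w,s')$, give $(e,k)$ the symbol $w_k$ and put $\theta(e,k)=(\theta e,L-k)$. This involution preserves symbols. The transitions are
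\[
s\xrightarrow{\ \Lambda p(e)\ }(e,1)\xrightarrow{\ \Lambda\ }\cdots\xrightarrow{\ \Lambda\ }(e,L-1)\xrightarrow{\ \Lambda\ }s' .
\]
The chain is irreducible and every escape rate is $\Lambda$. From the given hub, its observed process is the output of $G$ run by a Poisson clock. By hypothesis this has the law of the observed process of $Q$ from some state. Both chains converge to stationarity, so shifting time to infinity shows that their stationary observed laws agree.

The first transition of route $e$ is mirrored by the last transition of $\theta e$, and conversely. The interior transitions and their mirrors all have rate $\Lambda$. One passage along $e$ thus contributes $\log[p(e)/p(\theta e)]$, and passages occur at rate $\Lambda G(e)/L$. Since both endpoints have law $\nu$,
\[
\sigma=\frac\Lambda L\sum_eG(e)\log\frac{G(e)\,\nu_{\theta s'}}{G(\theta e)\,\nu_s}
=\frac\Lambda L\big[\KL(G\|G\circ\theta)-\KL(\nu\|\nu\circ\theta)\big].\qedhere
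\]
\end{proof}

\resultlabel{Theorem A}{exact least entropy production}
Suppose $P$ has a forgetful realization $(Q,h,\theta)$ of finite cost; $\theta=\mathrm{id}$ is allowed. Then
\begin{equation}\label{eq:main}
W_\infty(P)=d(P),\qquad\text{and}\qquad W^\Lambda(P)=\Lambda\,d(P^\Lambda)\quad\text{for every }\Lambda>\bar\lambda(Q).
\end{equation}
The upper limits defining $d(P)$ and $d(P^\Lambda)$ are limits.

\begin{proof}
The lower bounds are \eqref{eq:kl} and \eqref{eq:klcap}.

Let $\widehat D_T$ be the relative entropy between the laws of $(X_0,Y_{[0,T]},X_T)$ under the stationary chains $Q$ and $Q^*$. Define $\widehat D^\Lambda_L$ in the same way from $L$ steps of $K$ and $K^*$. For $\Lambda>\bar\lambda(Q)$, take the states of $Q$ as hubs, and let
\begin{equation}\label{eq:F}
F_w(i,j)=\Pr\nolimits_K(X_0=i,\ Y_0\cdots Y_L=w,\ X_L=j).
\end{equation}
The matrix $K$ is irreducible with positive diagonal, so $K^L$ is irreducible. Both endpoint marginals are $\pi$, and finite cost makes the support $\theta$-invariant. Thus $F$ is a route table. By the Markov property its output from $i$ is that of $K$ from $i$. The table $F\circ\theta$ is given by \eqref{eq:F} with $K^*$ in place of $K$. Lemma A.0 yields
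\begin{equation}\label{eq:block}
W_\infty(P)\le W^\Lambda(P)\le\Lambda\,\widehat D^\Lambda_L/L .
\end{equation}

By Lemma 1, $\widehat D^\Lambda_L=D^\Lambda_L+o(L)$ along the multiples of a fixed integer. Since $D^\Lambda_L$ is nondecreasing, $W^\Lambda(P)\le\Lambda\liminf_LD_L^\Lambda/L$. This proves the second formula and the existence of its limit.

Next fix an integer $T$, put $\Lambda=L/T$ in \eqref{eq:block}, and let $L\to\infty$. Lemma 2 gives $W_\infty(P)\le\widehat D_T/T$. By Lemma 1, $\widehat D_T=D_T+o(T)$. Hence $W_\infty(P)\le\liminf_TD_T/T$, which completes the proof.
\end{proof}

\resultlabel{Corollary A.1}{no better parity-independent bound}
If a functional $\Phi$ of the observed law satisfies $\sigma\ge\Phi(P)$ for all machines, then $\Phi(P)\le d(P)$ for every $P$ as in Theorem A.

\begin{proof}
Take the infimum over realizations of $P$.
\end{proof}

No regularity of $\Phi$ is needed, because the competing machines reproduce $P$ exactly. The corollary applies equally to bounds built from current fluctuations, dwell times, correlation functions or the entire path law.

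\section{Every time-symmetric hidden Markov signal has an equilibrium machine}

If $Q$ generates a time-symmetric law, so does its ordinary time reversal. Placing the two chains side by side and letting $\theta$ exchange them gives formal detailed balance, but the result is reducible: it is two driven systems that never communicate. Adding arbitrary transitions between them generally changes the observed law. The next proof connects them without changing it.

\resultlabel{Theorem B}{converse to the Onsager--Casimir principle}
For every hidden Markov law $P$, the following are equivalent:
\begin{enumerate}[label=(\arabic*),nosep]
\item $P=\PR$;
\item $P$ has a finite irreducible realization at equilibrium;
\item $W_\infty(P)=0$.
\end{enumerate}
The chain that defines $P$ need not be forgetful and may have one-way transitions.

\begin{proof}
Clearly (2) implies (3). By \eqref{eq:kl} and Lemma 4, (3) implies (1). Assume (1).

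\emph{Two sheets.} Let $(Q,h)$ generate $P$, fix $\Lambda>\bar\lambda(Q)$, and let $K^\dagger$ be the time reversal of $K=I+Q/\Lambda$. The skeleton is determined by the observed law, so $K$ and $K^\dagger$ have the same symbol law. Let $f_i$ and $r_i$ be the laws of $(Y_0,Y_1,\dots)$ from state $i$ under $K$ and $K^\dagger$, respectively. Take hubs $(i,\pm)$ with symbol $h(i)$, and put
\[
\theta(i,\pm)=(i,\mp),\qquad\phi_{(i,+)}=f_i,\qquad\phi_{(i,-)}=r_i,\qquad\nu_{(i,\pm)}=\pi_i/2 .
\]
With $F$ as in \eqref{eq:F}, the block-diagonal family $G^0_w=\frac12\operatorname{diag}(F_w,F_{\bar w}^\top)$ is $\theta$-invariant and has marginals $\nu$. By the Markov property it satisfies
\begin{equation}\label{eq:cons}
\nu_s\phi_s=\sum_{w,s'}G^0_w(s,s')\;(w_0\cdots w_{L-1})\cdot\phi_{s'},
\end{equation}
where $v\cdot\phi$ is the law of the word $v$ followed by a sample of $\phi$.

\emph{A place to cross.} Lemma 3 provides a length $L\ge2$, a word $w$ of $L+1$ symbols, laws $f,r$, and nonnegative matrices $B,B'$ of total mass one with the following properties. Their supports lie in those of $F_w$ and $F_{\bar w}^\top$, respectively. If $\alpha,\alpha'$ are their row sums and $\beta,\beta'$ their column sums, then
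\begin{equation}\label{eq:cut}
\sum_jB_{ij}f_j=\alpha_if,\quad\sum_jB'_{ij}r_j=\alpha'_if,\quad
\sum_iB_{ij}r_i=\beta_jr,\quad\sum_iB'_{ij}f_i=\beta'_jr .
\end{equation}
Summing over the free index gives $\sum_j\beta_jf_j=\sum_j\beta_j'r_j=f$ and $\sum_i\alpha_ir_i=\sum_i\alpha_i'f_i=r$. Define a signed table $\Xi$, supported on this one word, by
\[
\Xi_w=\begin{pmatrix}-B&\alpha\beta'^\top\\ \alpha'\beta^\top&-B'\end{pmatrix},
\]
with the sheets ordered $(+,-)$. The first two and the last two identities in \eqref{eq:cut} give, respectively,
\begin{equation}\label{eq:null}
\sum_{s'}\Xi_w(s,s')\phi_{s'}=0\ \text{ for all }s,\qquad
\sum_s\Xi_w(s,s')\phi_{\theta s}=0\ \text{ for all }s' .
\end{equation}
The second identity is the first one for the mirrored table $\Xi\circ\theta$. Taking total masses shows that $\Xi$ has zero row and column sums.

\emph{Gluing.} Put $G=G^0+\varepsilon(\Xi+\Xi\circ\theta)$. For small $\varepsilon>0$ it is nonnegative and retains every route of $G^0$. It has marginals $\nu$ and is $\theta$-invariant. Each sheet is irreducible and there are now routes between the sheets in both directions, so $G$ is a route table.

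By \eqref{eq:null}, equation \eqref{eq:cons} also holds for $G$. Iterating it shows that $\phi_s$ is the output law of $G$ from $s$. In particular the output from $(i,+)$ is that of $K$ from $i$. Lemma A.0 gives a realization of $P$, and its cost is zero because $G=G\circ\theta$.
\end{proof}

\section{A positive optimum can disappear: the price of speed}

For even machines of fixed size, diverging rates never prevent a minimum from being attained \citep{Aznagulov}. In the present problem, they can be indispensable even when states are free.

\resultlabel{Theorem C}{the excess cost at finite speed}
Let $(Q,h,\theta)$ be a forgetful finite-cost realization of $P$.
\begin{enumerate}[label=(\arabic*)]
\item If the alphabet has two symbols and $P\ne\PR$, then $d(P)>0$, and there is $c>0$ such that every realization $(Q',h',\theta')$ of $P$, of any size, satisfies
\[
\sigma(Q',\theta')\ge d(P)+c/\bar\lambda(Q').
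\]
Thus $W_\infty(P)$ is not attained, and $\bar\lambda\to\infty$ along every minimizing sequence.
\item For any alphabet, if $Q_{ij}>0$ whenever $h(i)\ne h(j)$, then $W^\Lambda(P)\le d(P)+C/\Lambda$ for some $C$ and all large $\Lambda$.
\end{enumerate}

\begin{proof}[Proof of (1)]
Positivity of $d(P)$ is Lemma 4. Lemma 5 supplies a set $U$ of segments with common symbols and common duration $\tau$, with $P(U)>0$, and constants $\gamma_l\in[-1,1]$, $u\in\mathbb R$, $b_0\in(0,1]$. If $z(b)$ is obtained from $z$ by multiplying its $l$-th holding time by $e^{b\gamma_l}$, then, entrywise,
\begin{equation}\label{eq:stretch}
A_{z(-b)}\le e^{-(u+1)b}A_z,\qquad A^*_{z(b)}\le e^{ub}A^*_z\qquad(z\in U,\ 0\le b\le b_0).
\end{equation}

Take a competitor of finite cost $\sigma'$ and put $\Lambda=\bar\lambda(Q')$. Run it and its mirror with Poisson clocks of rate $\Lambda$, and write $\E$ and $\E^*$ for the two expectations. Cut $[0,T]$, with $T\in\tau\mathbb N$, at the visible jumps and at the multiples of $\tau$. Let $t_l$ be the lengths of the pieces and $m_l$ the numbers of clock ticks in their interiors. Including the ticks does not change the relative entropy \eqref{eq:path}. Data processing and the chain rule therefore give
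\begin{equation}\label{eq:chain}
T\sigma'+O(1)\ge D_T+\E\,\Delta(Y),
\end{equation}
where $\Delta(Y)$ is the relative entropy between the two conditional laws of $m$ given $Y$.

Under either law, the joint density of $(Y,m)$ is $\prod_le^{-\Lambda t_l}(\Lambda t_l)^{m_l}/m_l!$ times a factor that does not involve the $t_l$. Let $N_U$ count the windows $[k\tau,(k+1)\tau]$ on which $Y$ lies in $U$. Summing over the pieces of those windows, define
\[
\Gamma_b=\sum_l\big[b\gamma_lm_l-\Lambda t_l(e^{b\gamma_l}-1)\big].
\]
Multiplying the joint density by $e^{\Gamma_b}$ replaces $t_l$ by $e^{b\gamma_l}t_l$ in those pieces. After summing over $m$, we find that $\E[e^{\Gamma_b}\mid Y]$ is the ratio of the densities of $P$ at the stretched and the original path. The same holds for $\E^*$ and $\PR$. These densities may be computed from the reference realization $Q$, so \eqref{eq:stretch} gives
\[
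\log\E[e^{\Gamma_{-b}}\mid Y]\le-(u+1)bN_U,\qquad\log\E^*[e^{\Gamma_b}\mid Y]\le ubN_U .
\]
Also $\Gamma_b+\Gamma_{-b}\ge-2\Lambda\tau b^2N_U$, because $e^x+e^{-x}-2\le2x^2$ for $|x|\le1$. The variational inequality for relative entropy and Jensen's inequality yield
\begin{align*}
\Delta(Y)&\ge\E[\Gamma_b\mid Y]-\log\E^*[e^{\Gamma_b}\mid Y]\\
&\ge-\log\E[e^{\Gamma_{-b}}\mid Y]-2\Lambda\tau b^2N_U-ubN_U\ \ge\ (b-2\Lambda\tau b^2)N_U .
\end{align*}
Choose $b=\min\{b_0,1/(4\Lambda\tau)\}$. Since $\E N_U=TP(U)/\tau$, letting $T\to\infty$ in \eqref{eq:chain} gives $\sigma'\ge d(P)+bP(U)/(2\tau)$. Finally, $\Lambda$ is at least the visible jump rate of $P$, which is positive. So $b\Lambda$ is bounded below independently of the competitor.
\end{proof}

\begin{proof}[Proof of (2)]
We may assume that at least two symbols occur. Run $Q$ and $Q^*$ with clocks of rate $\Lambda$, and now cut only at visible jumps. The relative entropy of the signal together with the tick times is the mean of $D^\Lambda_L$ over a Poisson variable $L$ of mean $\Lambda T$. Given $Y$ and $m$, the tick positions are uniform under both laws. Theorem A therefore gives
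\[
W^\Lambda(P)-d(P)=\lim_{T\to\infty}\E\,\Delta(Y)/T .
\]

Condition further on the hidden states at time zero and just after each visible jump. The counts become independent. In a sojourn of length $t$ in symbol $a$, entered at $i$, the count has the Poisson law of mean $v=\Lambda t$ reweighted by $(K_{aa}^m\xi)_i$. Here $\xi$ is a column of some $Q_{ab}$ with $b\ne a$, or $\xi=\one$ for the last sojourn. These finitely many vectors are strictly positive, so $|Q_{aa}\xi|\le C_0\xi$ for a constant $C_0$. Hence
\[
(1-C_0/\Lambda)K_{aa}^m\xi\le K_{aa}^{m+1}\xi\le(1+C_0/\Lambda)K_{aa}^m\xi .
\]
For $\Lambda\ge2C_0$, the weight is thus $e^{g(m)}$ with $g$ Lipschitz of constant $\delta=2C_0/\Lambda\le1$. After enlarging $C_0$, the same holds for $Q^*$.

Under any such weight, $ve^{-\delta}\le\E m\le ve^\delta$ and $\E\,m(m-1)\le v^2e^{2\delta}$. So $\operatorname{Var}m\le8\delta v^2+3v$. For two weights $e^{g_0},e^{g_1}$, let $\operatorname{Var}_s$ refer to the weight $e^{(1-s)g_0+sg_1}$. Their relative entropy is
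\[
\int_0^1(1-s)\operatorname{Var}_s(g_1-g_0)\,ds\le2\delta^2(8\delta v^2+3v)\le C_1(t+t^2)/\Lambda .
\]
This bound is uniform in the two choices of conditioning states. Joint convexity of relative entropy gives $\Delta(Y)\le C_1\sum_l(t_l+t_l^2)/\Lambda$. Finally, $\sum_lt_l=T$, and $\E\sum_lt_l^2$ is at most $T$ times the mean length of the sojourn covering a fixed time, which is finite.
\end{proof}

\section{Without forgetting: a floor that parity cannot remove}

A signal can force a hidden variable to be even. This happens when the variable is a winding number modulo an odd integer and can be read off from the infinite past as well as from the infinite future.

\resultlabel{Theorem D}{a topological exception}
For every odd $N\ge3$ there is a five-symbol law $P$, generated by a chain with $5N$ states and only two-way edges, such that
\[
d(P)<4/N^2,\qquad 3/10\le W_\infty(P)=V_\infty(P)<\infty .
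\]

\begin{proof}
\emph{The chain.} The states are $(a,g)\in\{0,\dots,4\}\times\mathbb Z_N$, and only $a$ is observed. Put $\epsilon_g=\frac12\cos(2\pi g/N)$. The triangle $(0,g)\to(1,g)\to(2,g)\to(0,g)$ has rate $1+\epsilon_g$ on each forward edge and $1-\epsilon_g$ on each backward edge. The path $(0,g),(3,g),(4,g),(0,g+1)$ has rate $1$ in both directions on each edge. The stationary law is uniform, and the even cost is
\[
\sigma_0=\frac3{5N}\sum_g2\epsilon_g\log\frac{1+\epsilon_g}{1-\epsilon_g}\ge\frac{12}{5N}\sum_g\epsilon_g^2=\frac3{10}.
\]

\emph{Small observed irreversibility.} Time reversal changes $\epsilon_g$ to $-\epsilon_g$, and shifting the levels does not affect the signal. So $\PR$ is generated by the same graph with
\[
\epsilon'_g=-\epsilon_{g+(N-1)/2}=\tfrac12\cos(2\pi g/N-\pi/N).
\]
We have $|\epsilon_g-\epsilon'_g|\le\pi/(2N)$. Data processing and $x\log(x/y)-x+y\le(x-y)^2/y$ give
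\[
d(P)\le\frac3{5N}\sum_g\frac{2(\epsilon_g-\epsilon_g')^2}{1-\epsilon_g'^2}\le\frac{2\pi^2}{5N^2}<\frac4{N^2}.
\]

\emph{Every realization contains the level.} At a visible jump $a\to b$ the level changes by $\omega(a,b)$, where $\omega(4,0)=1$, $\omega(0,4)=-1$, and $\omega=0$ otherwise. Thus $g_t-g_0$ is observable. Among the jumps $0\to1$ and $0\to2$ made while $g_t-g_0=k$, the long-run fraction of the first kind is $(1+\epsilon_{g_0+k})/2$. Its unique maximum is at $k=-g_0$. So $g_0$ is almost surely a function of the observed future. By the same argument it is a function of the observed past.

Let $(Q',h',\theta)$ be any finite-cost realization of $P$. These two functions agree almost surely and are conditionally independent given $X_0'$. Their common value is therefore a function $\chi(X_0')$ of the hidden state. By stationarity, $\chi(X'_t)$ is the level reconstructed from the signal at time $t$. Hence $(h',\chi)(X'_t)$ has the law of the original $5N$-state chain.

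\emph{The level is even.} Along every edge $i\to j$ of $Q'$ we now have $\chi(j)-\chi(i)=\omega(h'(i),h'(j))$. Finite cost means that $\theta j\to\theta i$ is also an edge. Since $\omega$ is antisymmetric,
\[
\chi(\theta j)-\chi(\theta i)=\chi(j)-\chi(i).
\]
By irreducibility, $\chi\circ\theta-\chi$ is constant. It changes sign when composed with $\theta$, and $N$ is odd, so it vanishes.

We may therefore apply \eqref{eq:kl} to the enlarged observation $(h',\chi)$. This gives $\sigma(Q',\theta)\ge\sigma_0$. The original even chain attains this value.
\end{proof}

\section{What parity explains --- and what remains open}

For a law covered by Theorem A, the gap $V_\infty(P)-d(P)$ has an exact interpretation: it is the price of forbidding odd hidden variables. When $P$ is time-symmetric, Theorem B shows that this price is the whole of $V_\infty(P)$. Dwell-time bounds \citep{Tu,SkinnerDunkel,Aznagulov} remain valid for systems known to have even variables. That knowledge is an essential input, and no further statistic of a time-symmetric hidden Markov signal can replace it.

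Theorem B also excludes, in the present class, the possibility that zero cost is approached by finite machines but reached by none. For two-symbol laws with a forgetful finite-cost realization, attainment is completely decided: the optimum exists if and only if the law is time-symmetric.

Three questions remain. First, we have no formula for $W_\infty$ without forgetting; by Theorem D it must account for hidden winding numbers. Second, our machines can have exponentially many states in the block length. We have not determined how many states a given excess cost requires, since Theorem C constrains rates only. Third, we optimize over all jump machines with a time-reversal involution. We do not claim that the same costs can be reached in narrower mechanical classes, such as underdamped Langevin systems.

\section{Technical proofs}\label{sec:tech}

\subsection{The endpoints of a long block}

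For a nonzero nonnegative matrix $A$, let $\osc A$ be its largest entry divided by its smallest positive entry. For matrices of size at most $n$ with nonzero product,
\begin{equation}\label{eq:osc}
\osc(AB)\le n\osc A\,\osc B .
\end{equation}
A nonzero product with a subrectangular factor is subrectangular. If $A$ and $B$ are subrectangular, $C\ge0$ and $ACB\ne0$, then
\begin{equation}\label{eq:sand}
\osc(ACB)\le\osc A\,\osc B .
\end{equation}
Indeed, any two nonzero rows of $A$ are entrywise within a factor $\osc A$, and likewise for the columns of $B$.

\resultlabel{Lemma 1}{endpoints carry no extensive irreversibility}
For a forgetful finite-cost realization, and $Y=Y_{[0,T]}$ with integer $T\to\infty$,
\[
\E\log\osc A_Y=o(T),\qquad\E\log\osc A_Y^*=o(T),\qquad\widehat D_T=D_T+o(T).
\]
For $\Lambda>\bar\lambda(Q)$, also $\widehat D^\Lambda_L=D^\Lambda_L+o(L)$ along the multiples of some integer $L_0$.

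\begin{proof}
Factor $A_Y^*=A_1^*\cdots A_T^*$ over unit intervals, and put $\zeta_k=\log(n\osc A_k^*)$.

We first check that $\zeta_1$ is integrable. For $t\le1$, the positive entries of $e^{tQ^*_{aa}}$ lie in $[ct^n,1]$. By \eqref{eq:osc}, $\zeta_1\le C\sum_l(1+\log(1/t_l))$, summed over the observed holding times in $[0,1]$. Visible jumps are among the ticks of a Poisson clock, so this sum is at most the same sum over the gaps of that clock. Given $j$ ticks, each of the $j+1$ gaps has $\E\log(1/\mathrm{gap})=\sum_{i\le j}1/i\le j$. Hence $\E\zeta_1<\infty$.

Call a unit interval \emph{good} if its symbols are those of a fixed segment with subrectangular matrix. This event has positive probability. If at least two intervals are good, apply \eqref{eq:sand} to the product up to the first good interval and the product from the last one, both included. Otherwise use \eqref{eq:osc} alone. In either case
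\[
\log\osc A_Y^*\le\sum_{k=1}^T\zeta_k\big(\one\{\text{none of }1,\dots,k-1\text{ is good}\}+\one\{\text{none of }k+1,\dots,T\text{ is good}\}\big).
\]
The stationary chain is mixing, so good intervals occur almost surely in both time directions. By stationarity and dominated convergence, the two terms have means tending to zero as $k\to\infty$ and $T-k\to\infty$, respectively. The sum therefore has mean $o(T)$. The argument for $A_Y$ is identical.

By the chain rule, $\widehat D_T-D_T$ is the mean relative entropy between the two conditional laws of $(X_0,X_T)$ given $Y$. These laws have the same support, on which the mirror probability is at least $\pi_{\min}/(n\osc A^*_Y)$. Thus
\[
0\le\widehat D_T-D_T\le\log(n/\pi_{\min})+\E\log\osc A_Y^*=o(T).
\]

For the skeleton, $K_{aa}^n$ has the same support as $e^{Q_{aa}}$, because its diagonal is positive. Repeating each symbol of the fixed segment $n+1$ times gives a word with subrectangular matrix. Let $L_0$ be its number of steps, and repeat the argument with blocks of $L_0$ steps. Here $\zeta_k$ is bounded, and $K$ is aperiodic.
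\end{proof}

\subsection{The limit of a fast clock}

\resultlabel{Lemma 2}{no excess cost on a fixed window}
For a finite-cost realization and fixed $T$, $\ \limsup_{L\to\infty}\widehat D_L^{L/T}\le\widehat D_T$.

\begin{proof}
Put $\Lambda=L/T$. Perform the $k$-th step of the discrete chain at an independent uniform time in the slot $((k-1)/\Lambda,k/\Lambda)$, and let $Z=(X_0,Y_{[0,T]},X_T)$ for the resulting path. This randomization is the same for $K$ and $K^*$, and the discrete word can be recovered from $Z$. So the log-likelihood ratio $R_L$ of $Z$ has mean $\widehat D_L^\Lambda$.

A hidden path $i_0\to\dots\to i_k$ with jumps in distinct slots has density
\[
\pi_{i_0}\prod_{l=1}^kQ_{i_{l-1}i_l}\prod_{l=0}^k(1-\lambda_{i_l}/\Lambda)^{n_l},
\]
where $n_l$ counts the whole slots in the $l$-th holding interval. This converges pointwise to the density under $Q$. By Scheff\'e's lemma the path laws converge in total variation, and the same holds for the mirrors. The two limits are mutually absolutely continuous. It follows that $R_L$ converges in distribution to the log-likelihood ratio $R$ of $Z$ under $Q$ and $Q^*$, whose mean is $\widehat D_T$.

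Let $S$ be the log-likelihood ratio of the full discrete path. Since $K_{ii}=K^*_{ii}$, we have $|S|\le C(1+J)$, where $J$ counts changes of state. The variable $J$ is dominated by a binomial variable of mean $\bar\lambda T$. From $e^{-R_L}=\E[e^{-S}\mid Z]$, Jensen's inequality gives $R_L\le\E[S\mid Z]$. The positive parts $R_L^+$ are thus bounded in $L^2$, and their means converge. Fatou's lemma for the negative parts completes the proof.
\end{proof}

\subsection{A common cut for a chain and its reversal}

\resultlabel{Lemma 3}{exact decoupling inside one word}
Let $K$ be a finite irreducible stationary chain with the same symbol law $\mu$ as its reversal $K^\dagger$. Then there are $L\ge2$, a word $w$ of $L+1$ symbols, laws $f,r$, and nonnegative matrices $B,B'$ of total mass one that satisfy \eqref{eq:cut}, with supports contained in those of $F_w$ and $F_{\bar w}^\top$.

\begin{proof}
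For $\mu(w)>0$, put $B^w=F_w/\mu(w)$ and $B'^w=F_{\bar w}^\top/\mu(w)$. These are the conditional laws of the endpoints under $K$ and $K^\dagger$. Let $f^w$ and $r^w$ be the conditional laws of $(Y_L,Y_{L+1},\dots)$ and $(Y_0,Y_{-1},\dots)$ given $Y_0\cdots Y_L=w$. They are the same for both chains.

Fix a cylinder set $V$ of length $k+1$, and let $V_L$ be the event that $(Y_L,Y_{L+1},\dots)\in V$. The Markov property gives
\[
\sum_w\mu(w)\sum_i\Big|\sum_jB^w_{ij}\big(f_j(V)-f^w(V)\big)\Big|
=\E\big|\Pr(V_L\mid X_0,Y_0^L)-\Pr(V_L\mid Y_0^L)\big|,
\]
where $Y_0^L=Y_0\cdots Y_L$. By Pinsker's inequality, the square of the right side is at most
\[
\tfrac12\big[I(X_0;Y_0^{L+k})-I(X_0;Y_0^L)\big].
\]
The mutual information $I(X_0;Y_0^L)$ is nondecreasing and at most $\log n$, so this bound tends to zero. Thus the error in the first identity of \eqref{eq:cut}, for $(B^w,f^w)$ and tested on $V$, has mean tending to zero. Applying the same argument to $K^\dagger$, and backward in time to both chains, treats the other three identities.

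Enumerate the cylinders and add the four errors with summable positive weights. Each error is at most one, so the mean of this sum tends to zero. We can therefore choose words $w^{(L)}$ of positive probability along which every error tends to zero. Pass to a subsequence on which $B^{w^{(L)}}\to B$ and $B'^{w^{(L)}}\to B'$. Then
\[
f^{w^{(L)}}\to f:=\sum_{ij}B_{ij}f_j,\qquad r^{w^{(L)}}\to r:=\sum_{ij}B_{ij}r_i,
\]
and \eqref{eq:cut} holds exactly. An entry that is positive in the limit is eventually positive, so any sufficiently late word of the subsequence has the required supports.
\end{proof}

\subsection{Where the arrow of time is recorded}

Let $\ell_T$ be the log-likelihood ratio of $P$ to $\PR$ on $[0,T]$, with value $+\infty$ on the singular part. The next fact is standard; compare \citep{Benoist}.

\resultlabel{Lemma 4}{asymmetry is extensive}
If a hidden Markov law has $P\ne\PR$, there is $c>0$ such that $P(\ell_T\ge cT)\to1$. In particular $d(P)>0$.

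\begin{proof}
Choose an event on a finite window with different probabilities under $P$ and $\PR$. Let $H_T$ be the event that its empirical frequency over consecutive windows in $[0,T]$ is closer to the first probability than to the second. The ergodic theorem gives $P(H_T)\to1$. The large deviation bound for finite irreducible Markov chains gives $\PR(H_T)\le e^{-2cT}$ for some $c>0$ and large $T$. Hence $P(H_T,\ \ell_T<cT)\le e^{-cT}$. The last assertion follows from $\E\ell_T^-\le1$.
\end{proof}

With two symbols, the order of the symbols carries no arrow of time. We locate it in the holding times.

\resultlabel{Lemma 5}{a pattern whose timing detects the arrow}
Under the hypotheses of Theorem C(1), there is a set $U$ of segments with common symbols and duration, with $P(U)>0$, for which \eqref{eq:stretch} holds with some $\gamma_l\in[-1,1]$, $u\in\mathbb R$ and $b_0\in(0,1]$.

\begin{proof}
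Call a segment $y$ a \emph{cycle} if its first and last symbols agree and $A_y$ is subrectangular with a positive diagonal entry. This depends only on the symbols. With $\rho$ the spectral radius, put
\[
\mathcal A(y)=\log\rho(A_y)-\log\rho(A_y^*).
\]
For the reversed segment $\bar y$ we have $A_y^*(i,j)=\pi_{\theta j}A_{\bar y}(\theta j,\theta i)/\pi_{\theta i}$. So $\rho(A_y^*)=\rho(A_{\bar y})$ and $\mathcal A(\bar y)=-\mathcal A(y)$.

\emph{For some cycle, $\mathcal A$ depends on the holding times.} Suppose not. With two symbols, a cycle and its reversal have the same symbol sequence, so $\mathcal A$ vanishes on all cycles. If $X_0=X_T$ and some unit interval is good in the sense of Lemma 1, then $Y=Y_{[0,T]}$ is a cycle. The probability of this event tends to $\sum_i\pi_i^2>0$. For a cycle, both $\rho(A_Y)$ and $\pi A_Y\one$ lie between $\pi_{\min}$ times the smallest positive entry of $A_Y$ and $n$ times the largest. The same holds for the mirror. On this event, therefore,
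\[
|\ell_T|=|\ell_T-\mathcal A(Y)|\le2\log(n/\pi_{\min})+\log\osc A_Y+\log\osc A_Y^* .
\]
The right side has mean $o(T)$ by Lemma 1. This contradicts Lemma 4.

\emph{Amplification.} If $A_y$ has support $I\times J$, its restriction $M$ to $I\cap J$ is a strictly positive square matrix, and on $I\times J$
\[
A_y^k=(A_y)_{I,I\cap J}\,M^{k-2}\,(A_y)_{I\cap J,J}\qquad(k\ge2).
\]
By Perron's theorem, $\rho(A_y)=\rho(M)$ is a simple, strictly dominant eigenvalue of $M$, and is smooth in the holding times. Moreover $\rho(M)^{-k}M^k$ converges, together with its first derivatives, to the strictly positive spectral projection. Along any smooth change of the holding times, every positive entry of $A_y^k$ thus has logarithmic derivative $k\,\partial\log\rho(A_y)+O(1)$. The same holds for $A_y^*$.

Choose a cycle $y$, one holding time and a sign such that multiplying this time by $e^{\pm b}$ gives $\partial_b\mathcal A>0$ at $b=0$. Let $z$ be the concatenation of $k$ copies of $y$, so that $A_z=A_y^k$. Making the same change in each copy changes the holding times of $z$ at logarithmic rates $\gamma_l\in[-1,1]$. For large $k$ there is a number $u$ such that, at $b=0$ and on all positive entries,
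\[
\partial_b\log A_{z(b)}(i,j)>u+1,\qquad\partial_b\log A^*_{z(b)}(i,j)<u .
\]
Fix such a $k$. By continuity, these inequalities persist for $|b|\le b_0$ and throughout a neighborhood $U$ of $z$ among segments with the same symbols and duration. The density of $P$ is positive at $z$, so $P(U)>0$. Integrating in $b$ gives \eqref{eq:stretch}.
\end{proof}

\section{Verification and relation to prior work}

All proofs are analytic, and no numerical result is used in them. The formulation with an exact path law and unrestricted size, and the question of whether its optimum is attained, are taken from Aznagulov \citep{Aznagulov}. Minimizing entropy production over even models compatible with data goes back at least to \citep{Ehrich,SkinnerDunkel}; see also \citep{Nitzan}. Sharp bounds for even machines with prescribed counting precision were obtained in \citep{PietzonkaCoghi}.

The bound \eqref{eq:kl} is due to \citep{Kawai,GomezMarin,Roldan}. Its waiting-time form was developed in \citep{Martinez,vanderMeer,Harunari}. The last two papers show that it is an equality for a unicyclic network with one transition observed in both directions. Those results identify particular networks that saturate the bound. Theorem A starts from any forgetful finite-cost network and builds machines with the same signal that approach it. That odd variables can defeat particular bounds proved for even ones is known; Pietzonka's pendulum clock \citep{Pietzonka} is an example. Corollary A.1 determines, for jump machines and forgetful laws, the strongest bound that survives.

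The closest analogue of Theorem B that we know is in linear systems theory, where a reciprocal transfer function has a realization that is symmetric with respect to a signature matrix \citep{Willems}. Positivity of rates and irreducibility are not required there. Relations between forward and reversed presentations of a hidden Markov process are studied in \citep{Ellison}.

Several tools are borrowed. Adding a direction variable, or replacing transitions by directed paths, is the lifting method of \citep{DHN,CLP}. The subrectangularity condition is Kaijser's \citep{Kaijser}. The convergence used in Lemma 3 is a form of the merging of predictions of Blackwell and Dubins \citep{BlackwellDubins}.

To our knowledge, the new results are the exact formulas \eqref{eq:main}, the irreducible equilibrium realization of every time-symmetric hidden Markov law, the bounds of order $1/\Lambda$ in Theorem C, and the parity-independent obstruction of Theorem D.

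\end{document}
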